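# An Analysis of How Closely Codes Using $N$ Quantized Models Can Approach the Bayes Code

Claude

*Autonomous unpublished manuscript*

***Abstract*—Goto, Matsushima, and Hirasawa showed that the two-step minimum description length (MDL) code with a standard quantizer is longer than the Bayes code by a positive $O(1)$ term. We ask how far this term can be reduced when the quantizer is arbitrary and the code may combine the $N$ best quantized models. We treat $k$-parameter multinomial and Markov classes, and other classes with a uniformly quadratic log-likelihood, under a continuous positive prior. The least asymptotic difference that can be guaranteed almost surely, for almost every source in the class, is $\exp\{-\Theta(N^{1/k})\}$. The constant in the exponent lies between two values, given by the densest lattice sphere packing and by the Cohn–Elkies bound. They differ by a factor of at most 2 and coincide for $k=1,8,24$. For binary memoryless sources the least difference is $\exp\{-(\pi/2+o(1))N\}$. We also determine, for every $k$, the asymptotic trade-off between the two operations of the MDL code. If quantization may cost at most $\epsilon$ nats, the least cost of selecting one quantized model is $\frac k2\log\log\frac1\epsilon-\log\{2^k\Gamma(\frac k2+1)\}+o(1)$ as $\epsilon\to0$.**

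***Index Terms*—Bayes code, linear programming bound, minimum description length (MDL) principle, parameter quantization, sphere packing, universal coding.**

## I. Introduction

A two-step code based on the MDL principle [16] replaces a parametric class by finitely many quantized models and selects one of them. The Bayes code mixes all models of the class. Goto, Matsushima, and Hirasawa [8] compared the two code lengths almost surely. For a $k$-dimensional class and cells of the customary volume, they proved that the difference stays bounded and is asymptotically at least $\frac k2\log2\pi$. They attributed it to two operations, quantization and selection, and in a footnote they mentioned the mixture of all quantized models, which performs only the first.

This suggests two ways of improving on their constant. One may choose the quantized points and their weights freely. One may also soften the selection by adding the weighted probabilities of the $N$ best points. We call the result the *list code*. It is the MDL code for $N=1$ and the quantized mixture for $N=\infty$.

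Both ends have been studied. For $N=1$, quantizers with bounded excess length appear in [1], [9, Ch. 10], [13], and [21]. The case $N=\infty$ is approximation by finite mixtures. For one-dimensional Gaussian mixtures, Ma, Wu, and Yang [11] found the necessary total number of components up to constant factors. Retaining a few good models is also a familiar idea, used in Occam's window [12], truncated variational inference [10], and bits-back coding [6]. Ruan *et al.* [17] constructed bits-back codes whose excess length vanishes as the number of random candidates grows. These works do not give the best difference attainable with a list of size $N$. Bounds on the total number of components do not give it either, since here that number is unrestricted and the list depends on the data.

We prove two theorems under a regularity condition which covers the multinomial and Markov examples of [8]. Both concern asymptotic guarantees that hold almost surely for almost every source in the class. Theorem 1 gives the least selection loss compatible with a quantization loss $\epsilon$, up to $o(1)$ as $\epsilon\to0$, in every dimension. Theorem 2 shows that no quantizer and no fixed $N$ remove the difference, and that its least value decays as $\exp\{-\Theta(N^{1/k})\}$. The constant in the exponent is determined for $k=1,8,24$, and within a factor of 2 for all $k$.

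Several tools are borrowed. Sampling on the dual of a dense packing lattice is due to Petersen and Middleton [15]. Balancing aliasing against truncation is standard for the trapezoidal rule [19]. The converse of Theorem 2 uses the auxiliary functions of Cohn and Elkies [3] in the manner of the linear programming bound for designs [5]. The closest geometric work is that of Cohen, Cohn, and Viazovska [2] on stealthy configurations, whose spectrum has a gap around the origin. Our converses show that every good quantizer, whatever its weights, locally has an approximate gap of this kind, and then convert that gap into bounds on code lengths.

## II. Preliminaries

Let $\mathcal X$ be a finite alphabet and $\{P(\cdot|\theta):\theta\in\Theta\}$ a measurable family of sources. The set $\Theta\subset\mathbb R^k$ is compact, with interior $U$. Code lengths are in nats, and $k$ is fixed throughout.

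We write $\varphi$ for the standard normal density on $\mathbb R^k$ and $v_k=\pi^{k/2}/\Gamma(\frac k2+1)$ for the volume of the unit ball. The Fourier transform is $\hat h(\xi)=\int h(y)e^{-2\pi i\xi\cdot y}dy$, so that $\hat\varphi(\xi)=e^{-2\pi^2\|\xi\|^2}$. The letter $C$ denotes constants which may change from line to line.

### A. The Codes

For a prior density $f$, the Bayes code has length
$$L_{\rm Bayes}(x^n)=-\log M(x^n),\qquad M(x^n)=\int P(x^n|\theta)f(\theta)\,d\theta .$$
We write $f(B)$ for the prior mass of a set $B$.

A *quantizer* $w=(w_n)$ is any sequence of finitely supported probability distributions on $\Theta$. For $1\le N\le\infty$, the list code has length
$$L_N(x^n)=-\log Q_N(x^n),\qquad Q_N(x^n)=\max_{|J|\le N}\sum_{\theta\in J}w_n(\theta)P(x^n|\theta),$$
where $J$ ranges over subsets of the support of $w_n$. Kraft's inequality holds because $Q_N\le Q_\infty$.

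The list code can also be read as a two-step code. Suppose the encoder draws $\theta$ from a distribution $q$ depending on $x^n$, sends the two-step description, and recovers the entropy $H(q)$ by bits-back coding [6]. Its net length is $E_q[-\log w_n(\theta)P(x^n|\theta)]-H(q)$. By Gibbs' inequality, the minimum over all $q$ with at most $N$ support points is $L_N(x^n)$; see also [10].

### B. The Differences of Code Lengths

Define
$$D_N(w)=\operatorname*{ess\,sup}\ \limsup_{n\to\infty}\{L_N(x^n)-L_{\rm Bayes}(x^n)\},$$
$$S(w)=\operatorname*{ess\,sup}\ \limsup_{n\to\infty}\{L_1(x^n)-L_\infty(x^n)\},$$
where the essential supremum is taken under the mixture $M$ on $\mathcal X^\infty$. Thus $D_N(w)\le d$ means that the upper limit is at most $d$ almost surely, for $f$-almost every $\theta$. Exceptional parameters must be allowed in a converse, since a quantizer can favor any single source.

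We call $D_\infty(w)$ the *quantization loss* and $S(w)$ the *selection loss*. Clearly $D_N$ is nonincreasing in $N$, and $D_1\le D_\infty+S$. We study
$$g(N)=\inf_wD_N(w),\qquad s(\epsilon)=\inf\{S(w):D_\infty(w)\le\epsilon\}.$$

### C. Results from Geometry

Let $\Delta_k^{\rm lat}$ be the greatest density of a lattice packing of balls in $\mathbb R^k$. The Cohn–Elkies bound [3], taken over Schwartz functions, is
$$\Delta_k^{\rm LP}=\inf_p\frac{v_k\,p(0)}{2^k\,\hat p(0)}.\tag{1}$$
Here $p$ is real and even, $p(\xi)\le0$ for $\|\xi\|\ge1$, $\hat p\ge0$, and $\hat p(0)>0$.

*Fact 1:* We have $2^{-k}\le\Delta_k^{\rm lat}\le\Delta_k^{\rm LP}\le1$. Both densities equal $1$ for $k=1$, $\pi^4/384$ for $k=8$ [20], and $\pi^{12}/12!$ for $k=24$ [4].

The first inequality follows from the Minkowski–Hlawka theorem, and the second is [3, Theorem 3.1]. For the third, take $p=u*u$, where $u$ is smooth, even, supported in the ball of radius $1/2$, and close to the indicator of that ball.

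*Fact 2 (Siegel [18]; see also [7]):* Let $h\ge0$ be continuous and integrable, and let $\hat h$ vanish for $\|\xi\|>\rho$. Then $h(0)\le v_k(\rho/2)^k\int h$.

## III. Reduction to Gaussian Mixtures

### A. Assumptions

*Condition 1:*

i) (Smoothness) The density $f$ is continuous and positive on $U$, and $f(U)=1$. The Fisher information $I(\theta)$ is positive definite and continuously differentiable on $U$.

ii) (Quadratic log-likelihood) There is an estimator $\hat\theta=\hat\theta(x^n)\in\Theta$ with the following property. For each compact $K\subset U$ there is $c>0$ such that, for large $n$ and all $x^n$ with $\hat\theta\in K$, we have $P(x^n|\hat\theta)>0$ and
$$P(x^n|\theta)\le P(x^n|\hat\theta)e^{-cn\|\theta-\hat\theta\|^2}\qquad(\theta\in\Theta).$$
Moreover, uniformly over these $x^n$ and over bounded $u$,
$$\log\frac{P(x^n|\hat\theta+u/\sqrt n)}{P(x^n|\hat\theta)}=-\frac12u^TI(\hat\theta)u+o(1).$$

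iii) (Consistency and asymptotic normality) For each $\theta\in U$, under $P(\cdot|\theta)$, we have $n^{1/4}(\hat\theta-\theta)\to0$ a.s., and $\sqrt n(\hat\theta-\theta)$ converges in law to the centered normal distribution with covariance $I(\theta)^{-1}$.

Part ii) asks for more uniformity than is assumed in [8], and it need not hold for curved families. It holds for both parametric examples of [8].

### B. Examples for Model Class

*Example 1 (Multinomial Source):* Let $\Theta$ be the simplex, $k=|\mathcal X|-1$, and let $\hat\theta$ be the empirical distribution. The log-likelihood ratio is $-nD(\hat\theta\|\theta)$, where $D(\cdot\|\cdot)$ is relative entropy. Pinsker's inequality and Taylor's theorem give ii). The law of the iterated logarithm and the central limit theorem give iii). Every Dirichlet prior satisfies i). □

*Example 2 (Markov Source):* Consider all chains of order $d$ with a known initial state, so that $k=|\mathcal X|^d(|\mathcal X|-1)$. Let $\hat\theta_s$ be the empirical distribution after state $s$, or a point mass if $s$ is never visited. The log-likelihood ratio is $-\sum_sn_sD(\hat\theta_s\|\theta_s)$, where $n_s$ counts the visits to $s$.

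The vector $(n_s/n)$ solves the stationarity equations of $\hat\theta$ up to $O(1/n)$. Uniformly for $\hat\theta\in K$, it is therefore within $O(1/n)$ of the stationary distribution, whose entries are bounded away from zero. Now ii) follows as in Example 1, and iii) follows from the same limit theorems for ergodic chains. □

### C. Essential Lemmas for Analysis

For a positive discrete measure $\mu=\sum_y\mu_y\delta_y$ on $\mathbb R^k$, let $G_N(\mu;z)$ be the sum of the $N$ largest numbers among $\mu_y\varphi(y-z)$. In particular, $G_\infty(\mu;\cdot)=\mu*\varphi$. The first lemma turns measures into quantizers.

*Lemma 1:* Assume Condition 1. Let $\mu$ be periodic under a full-rank lattice, with finitely many atoms per period and mass one per unit volume.

a) There is a quantizer such that, $M$-a.s., there are points $z_n$ with
$$\sup_{1\le N\le\infty}\left|\frac{Q_N(x^n)}{M(x^n)}-G_N(\mu;z_n)\right|\to0 .$$

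b) There is a quantizer such that, for every $N$ and every compact $K\subset U$,
$$\liminf_{n\to\infty}\ \inf_{x^n:\hat\theta\in K}\frac{Q_N(x^n)}{M(x^n)}\ge\inf_zG_N(\mu;z).$$

*Proof:* See Appendix A. □

The second lemma goes in the opposite direction and assumes no regularity of the quantizer. Let $\omega$ be the probability density proportional to $(1+\|y\|)^{-k-1}$. Note that $C^{-1}\omega\le\omega*\varphi\le C\omega$.

*Lemma 2:* Assume Condition 1. Suppose $0<\epsilon<1/2$, $D_\infty(w)<\epsilon$, and $D_N(w)<d$. Then there is a positive, finitely supported measure $\mu$ such that
$$\int|\mu*\varphi-1|\,\omega\le12\epsilon,\tag{2}$$
$$G_\infty(\mu;0)\le1+12\epsilon,\qquad G_N(\mu;0)\ge e^{-d}.\tag{3}$$

*Proof:* See Appendix B. □

A measure satisfying (2) behaves like Lebesgue measure at low frequencies. To state this, put
$$\ell=\log\frac1\epsilon,\qquad r=\gamma\sqrt{2\ell},\qquad R=\frac r{2\pi},\tag{4}$$
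where $\gamma>0$ is fixed. Then
$$e^{-r^2/2}=e^{-2\pi^2R^2}=\epsilon^{\gamma^2}.\tag{5}$$
We use $\gamma<1$ in the converses and $\gamma>1$ in the constructions. Let $\|u\|_*=\max_{|\alpha|\le k+1}\int|\partial^\alpha u|$.

*Lemma 3:* Fix $\gamma<1$. The following statements hold as $\epsilon\to0$, uniformly over finite positive measures $\mu$ satisfying (2).

a) For small $\epsilon$, every $h$ whose transform is smooth and supported in $\|\xi\|\le R+1$ satisfies
$$\left|\int h\,d\mu-\int h\,dy\right|\le\epsilon^{1-\gamma}\|\hat h\|_* .$$

b) Fix a smooth compactly supported $\chi$, and let $d\nu(y)=\chi(y/r)\,d\mu(y)$. Then
$$\sup_{\|\xi\|\le R}|\hat\nu(\xi)-r^k\hat\chi(r\xi)|\to0.$$

*Proof:* Fourier inversion gives, for every Schwartz function $u$,
$$|u|\le C\|\hat u\|_*\,\omega .\tag{6}$$
For a), define $u$ by $\hat u=\hat h\,e^{2\pi^2\|\xi\|^2}$, so that $h=u*\varphi$. The difference to be estimated is $\int u\,(\mu*\varphi-1)$. By (2), (6), and Leibniz's rule, its absolute value is at most
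$$C\epsilon(R+1)^{k+1}e^{2\pi^2(R+1)^2}\|\hat h\|_*=\epsilon^{1-\gamma^2}e^{O(\sqrt\ell)}\|\hat h\|_* .$$
Since $1-\gamma^2>1-\gamma$, this proves a).

For b), fix a smooth $\psi$ supported in the unit ball and equal to 1 on $\|\xi\|\le1/2$. Write $\chi(\cdot/r)=u_1+u_2$, where $\hat u_1(\xi)=\psi(\xi)r^k\hat\chi(r\xi)$.

We have $\|\hat u_1\|_*=O(r^{k+1})$. For $\|\xi\|\le R$, part a) applies to $u_1(y)e^{-2\pi i\xi\cdot y}$ and gives an error $O(\epsilon^{1-\gamma}r^{k+1})=o(1)$.

The rapid decay of $\hat\chi$ and its derivatives gives $\|\hat u_2\|_*=o(1)$. Hence $|u_2|\le o(1)\omega$ by (6). Finally,
$$\int\omega\,d\mu\le C\int\omega*\varphi\,d\mu=C\int(\mu*\varphi)\,\omega\le C(1+12\epsilon).$$
So $u_2$ contributes $o(1)$ against both $\mu$ and Lebesgue measure. □

## IV. Analysis for the MDL Code

We first separate the two losses for the cell volume used in [8].

*Example 3 (Cubic Cells):* Apply Lemma 1 a) to counting measure on $\mathbb Z^k$. The cells then have volume asymptotic to $(n^k\det I)^{-1/2}$. Poisson summation gives
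$$G_\infty(\mu;z)=\prod_{i=1}^k\Big(1+2\sum_{j\ge1}e^{-2\pi^2j^2}\cos2\pi jz_i\Big),$$
whereas $G_1(\mu;z)\le(2\pi)^{-k/2}$. Hence
$$D_\infty(w)<5.4\times10^{-9}\,k,\qquad S(w)>0.918\,k .$$
For this quantizer, almost the whole difference from the Bayes code arises from selection. □

A finer quantizer reduces the first loss and increases the second. The best exchange is as follows.

*Theorem 1:* Under Condition 1, as $\epsilon\to0$,
$$s(\epsilon)=\frac k2\log\log\frac1\epsilon-\log\Big\{2^k\,\Gamma\Big(\frac k2+1\Big)\Big\}+o(1).\tag{7}$$
The same formula holds for $\inf\{D_1(w):D_\infty(w)\le\epsilon\}$.

*Proof:* Let $\sigma(\epsilon)$ be the right side of (7) without the $o(1)$. By (4),
$$(2\pi)^{k/2}v_k(R/2)^k=\gamma^ke^{\sigma(\epsilon)}.\tag{8}$$

*Converse.* Since $\sigma(2\epsilon)-\sigma(\epsilon)\to0$, we may assume $D_\infty(w)<\epsilon$. Let $D_1(w)<d$, and take $\mu$ from Lemma 2 with $N=1$. Fix $\gamma<1$ and a nonzero function $b$ whose transform is smooth, nonnegative, and supported in $\|\xi\|\le1/2$.

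For an atom $y_0$ of $\mu$, put $h(y)=|b(R(y-y_0))|^2$. Then $\hat h$ is supported in $\|\xi\|\le R$, and $\|\hat h\|_*\le C(1+\|y_0\|)^{k+1}$ when $R\ge1$. As $h\ge0$, Lemma 3 a) gives
$$\mu_{y_0}|b(0)|^2\le R^{-k}\int|b|^2+C\epsilon^{1-\gamma}(1+\|y_0\|)^{k+1}.$$
Multiply by $\varphi(y_0)$ and maximize over $y_0$. By (3) and Plancherel's theorem,
$$e^{-d}\le(1+o(1))\,(2\pi)^{-k/2}R^{-k}\,\frac{\int\hat b^2}{(\int\hat b)^2},$$
where the $o(1)$ does not depend on $w$ or $d$.

Let $\epsilon\to0$. Then let $\hat b$ approach the indicator of the ball of radius $1/2$, so that the last fraction tends to $2^k/v_k$, and let $\gamma\uparrow1$. By (8), $D_1(w)\ge\sigma(\epsilon)-o(1)$. The same bound holds for $S(w)$, because $S(w)\ge D_1(w)-\epsilon$.

*Construction.* We use the duality between atoms and nonnegative polynomials from the classical moment problem. Fix an integer $m\ge1$. Let $\mathcal T$ be the space of real trigonometric polynomials on $\mathbb R^k/\mathbb Z^k$ with frequencies $\|j\|\le m$.

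For nonnegative $q\in\mathcal T$, put
$$h(y)=q(y)\prod_{i=1}^k\Big(\frac{\sin\pi y_i}{\pi y_i}\Big)^2 .$$
The transform of the product over $i$ is $\prod_i(1-|\xi_i|)^+$. Thus $\hat h$ is supported in $\|\xi\|\le m+\sqrt k$, and $\int h=\int_{[0,1]^k}q$. Fact 2 gives
$$\Phi(q):=\int_{[0,1]^k}q-\beta q(0)\ge0,\qquad\text{where }\ \beta=\frac{2^k}{v_k(m+\sqrt k)^k}.$$

The point evaluations form a compact subset of the dual of $\mathcal T$, and each takes the value 1 on the constant function 1. The convex cone they generate is therefore closed. By the separation theorem, $\Phi$ belongs to this cone. Adding $\beta\delta_0$ to a representation of $\Phi$ gives a finitely supported probability measure on the torus. It has mass at least $\beta$ at 0, and its Fourier coefficients vanish for $0<\|j\|\le m$.

Fix $\gamma>1$ and put $\lambda=m/R$. Extend this measure periodically, dilate it by $\lambda$, and multiply its masses by $\lambda^k$. The resulting measure $\mu$ has mass one per unit volume. Its Fourier series and (5) give
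$$\sup_z|G_\infty(\mu;z)-1|\le\sum_{\|j\|>m}e^{-2\pi^2R^2\|j\|^2/m^2}=O(\epsilon^{\gamma^2})=o(\epsilon).$$
Every $z$ is within distance $\lambda\sqrt k=o(1)$ of an atom of mass at least $\beta\lambda^k$. Hence, by (8),
$$\inf_zG_1(\mu;z)\ge(1-o(1))\,\beta\lambda^k\varphi(0)=(1-o(1))\Big(\frac m{\gamma(m+\sqrt k)}\Big)^ke^{-\sigma(\epsilon)}.$$

For small $\epsilon$, Lemma 1 a) now gives a quantizer with $D_\infty(w)\le\epsilon$ and
$$\max\{S(w),D_1(w)\}\le\sigma(\epsilon)+k\log\{\gamma(1+\sqrt k/m)\}+o(1).$$
Let $\epsilon\to0$, and then $m\to\infty$ and $\gamma\downarrow1$. □

In particular, $D_\infty(w)\le0$ implies $D_1(w)=\infty$. The bounded difference in [8] is possible only because a positive quantization loss is accepted.

## V. Analysis for the List Code

Define
$$c_k(\Delta)=2\pi\Big(\frac\Delta{v_k^2}\Big)^{1/k}=2\,\Gamma\Big(\frac k2+1\Big)^{2/k}\Delta^{1/k}.$$

*Theorem 2:* Under Condition 1, $g(N)>0$ for every finite $N$, and
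$$c_k(\Delta_k^{\rm lat})\le\liminf_{N\to\infty}\frac{-\log g(N)}{N^{1/k}}\le\limsup_{N\to\infty}\frac{-\log g(N)}{N^{1/k}}\le c_k(\Delta_k^{\rm LP}).$$

*Proof:* Let $N(\epsilon)$ be the least $N$ with $g(N)<\epsilon$. Since $g$ is nonincreasing, both assertions follow from
$$(1-o(1))\Big(\frac\ell{c_k(\Delta_k^{\rm LP})}\Big)^k\le N(\epsilon)\le(1+o(1))\Big(\frac\ell{c_k(\Delta_k^{\rm lat})}\Big)^k\qquad(\epsilon\to0).\tag{9}$$
We shall use $rR=\gamma^2\ell/\pi$.

*Converse.* Suppose $D_N(w)<\epsilon$. Then also $D_\infty(w)<\epsilon$. Lemma 2 with $d=\epsilon$ gives a measure $\mu$ satisfying (2), and a set $J$ of at most $N$ atoms with
$$\sum_{y\notin J}\mu_y\varphi(y)\le13\epsilon .\tag{10}$$
Fix $\gamma<1$ and a nonzero smooth $\chi$ supported in the unit ball, with $0\le\chi\le1$. Put $\nu_y=\chi(y/r)\mu_y$.

We first show that $J$ carries almost all of $\nu$. By (5) and (10),
$$\sum_{y\notin J}\nu_y\le13\epsilon\,(2\pi)^{k/2}e^{r^2/2}=o(1).$$
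Lemma 3 b) at $\xi=0$ therefore gives
$$\sum_{y\in J}\nu_y=r^k\int\chi+o(1).\tag{11}$$

Next we show that the atoms of $\nu$ are small in mean square. Fix a function $p$ admissible in (1). Using first $\hat p\ge0$ and then the sign of $p$,
$$
\begin{aligned}
R^k\hat p(0)\sum_y\nu_y^2&\le R^k\sum_{y,y'}\nu_y\nu_{y'}\,\hat p(R(y-y'))\\
&=\int p(\xi/R)|\hat\nu(\xi)|^2d\xi\ \le\ \int_{\|\xi\|\le R}p(\xi/R)|\hat\nu(\xi)|^2d\xi .
\end{aligned}\tag{12}
$$
On this ball, $\hat\nu(\xi)-r^k\hat\chi(r\xi)$ has squared $L^2$ norm $o(R^k)=o(r^k)$, by Lemma 3 b). The function $r^k\hat\chi(r\xi)$ has squared $L^2$ norm $r^k\int\chi^2$ on $\mathbb R^k$. As $p$ is bounded, the last integral in (12) equals
$$r^k\int_{\|\zeta\|\le rR}p\Big(\frac\zeta{rR}\Big)|\hat\chi(\zeta)|^2d\zeta+o(r^k)=(1+o(1))\,r^kp(0)\int\chi^2.\tag{13}$$

By the Cauchy–Schwarz inequality and (11)–(13),
$$N\ge\frac{(\sum_{y\in J}\nu_y)^2}{\sum_y\nu_y^2}\ge(1-o(1))\,(rR)^k\,\frac{\hat p(0)}{p(0)}\,\frac{(\int\chi)^2}{\int\chi^2},$$
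uniformly in $w$. Divide by $\ell^k$ and let $\epsilon\to0$. Then let $\chi$ approach the indicator of the unit ball, optimize over $p$, and let $\gamma\uparrow1$. We obtain
$$\liminf_{\epsilon\to0}\frac{N(\epsilon)}{\ell^k}\ge\frac{v_k^2}{(2\pi)^k\Delta_k^{\rm LP}},$$
which is the first half of (9).

*Construction.* Fix $\gamma>1$. Scale a fixed densest packing lattice so that its shortest nonzero vectors have length $R$, and call it $\Lambda^*$. Its dual $\Lambda$ has covolume
$$V=\frac{\Delta_k^{\rm lat}}{v_k(R/2)^k}.$$
Let $\mu=V\sum_{y\in\Lambda}\delta_y$. By Poisson summation and (5),
$$\sup_z|G_\infty(\mu;z)-1|\le\sum_{\xi\in\Lambda^*\setminus\{0\}}e^{-2\pi^2\|\xi\|^2}=O(\epsilon^{\gamma^2})=o(\epsilon).$$

The Voronoi cells of $\Lambda$ have diameter $O(1/R)$. Hence every ball of radius $t\ge1$ has $\mu$-mass $(1+o(1))v_kt^k$, uniformly in $t$ and in its center. The atoms farther than $r$ from $z$ therefore contribute at most
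$$C\sum_{i\ge0}(r+i+1)^ke^{-(r+i)^2/2}=O(r^k\epsilon^{\gamma^2})=o(\epsilon)$$
to $G_\infty(\mu;z)$. The number of remaining atoms is, for every $z$, at most an integer
$$N=(1+o(1))\frac{v_kr^k}V=(1+o(1))\,\gamma^{2k}\Big(\frac\ell{c_k(\Delta_k^{\rm lat})}\Big)^k .$$
Thus $\inf_zG_N(\mu;z)\ge1-o(\epsilon)$, and Lemma 1 gives $g(N)<\epsilon$ for small $\epsilon$. Letting $\epsilon\to0$ and then $\gamma\downarrow1$ completes (9). □

Fact 1 now yields the following.

*Corollary 1:* Under Condition 1, the two constants in Theorem 2 differ by a factor of at most 2. For $k=1,8,24$,
$$g(N)=\exp\{-(c_k+o(1))N^{1/k}\},$$
with the following constants.

| $k$ | Example of a class | Lattice | $c_k$ |
|---|---|---|---|
| 1 | binary memoryless | $\mathbb Z$ | $\pi/2$ |
| 8 | binary Markov of order 3 | $E_8$ | $2\sqrt\pi\,(3/2)^{1/8}\approx3.729$ |
| 24 | memoryless on 25 letters | Leech | $2\sqrt\pi\,(12!)^{1/24}\approx8.152$ |

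*Remark 1:* A recent computer-assisted preprint [14] constructs a Schwartz function giving $\Delta_2^{\rm LP}=\Delta_2^{\rm lat}=\pi/(2\sqrt3)$. Given that result, Corollary 1 extends to $k=2$ with $c_2=(2\pi/\sqrt3)^{1/2}$. Nothing else here depends on [14]. □

*Remark 2:* By Lemma 1 b), the construction in Theorem 2 can be made to work uniformly over all sequences whose estimates lie in any given compact subset of $U$. As in [8], the true source may then lie outside the class, provided that $\hat\theta$ converges a.s. to an interior point. □

## VI. Discussion

The two theorems lead to different extremal problems. The MDL code needs only one heavy point near the estimate, and all other points may be light. Its limit is set by the largest atom compatible with a spectral gap, which Fact 2 determines in every dimension. The list code must retain almost all of the posterior mass. Its limit is set by the mean square of the atoms, and this brings in sphere packing.

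For $k\notin\{1,2,8,24\}$ we have not determined the constant in Theorem 2, or shown that the limit exists. Unequal weights or nonlattice points might improve on $c_k(\Delta_k^{\rm lat})$.

The converses concern the codes of Section II, whose quantized models belong to the class. They do not cover the random candidate sets of [17], or second steps which are renormalized according to the selected model. Also, $n$ tends to infinity before $N\to\infty$ or $\epsilon\to0$, and no finite-sample rate is claimed.

## VII. Conclusion

For classes satisfying Condition 1, the positive difference found in [8] survives every choice of quantizer and every fixed list size. Its least almost-sure value decreases as $\exp\{-\Theta(N^{1/k})\}$, with an exactly known constant in dimensions 1, 8, and 24. For a single selected model, the trade-off between quantization and selection is given by (7) in every dimension. The constants in the remaining dimensions and the extension to curved families are open.

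## Appendix A
## The Proof of Lemma 1

For $t\in U$, define
$$A_n(t)=\sqrt n\,I(t)^{1/2},\qquad\rho_n(t)=\frac{\det A_n(t)}{f(t)},\qquad\kappa_n(\theta;t,s)=\rho_n(t)\,\varphi(A_n(t)(\theta-s)).$$
We need a uniform form of Laplace's approximation.

*Lemma 4:* Assume Condition 1. Let $K\subset U$ be compact and let $\eta_n\to0$. There is $a>0$ such that, with $e_n(v)=n^{k/2}e^{-an\|v\|^2}$, the following hold uniformly in $s\in K$ and $\theta\in\Theta$:
$$|\kappa_n(\theta;t,s)-\kappa_n(\theta;s,s)|\le o(1)\,e_n(\theta-s)\quad\text{if }\|t-s\|\le\eta_n,\tag{14}$$
$$\Big|\frac{P(x^n|\theta)}{M(x^n)}-\kappa_n(\theta;s,s)\Big|\le o(1)\,e_n(\theta-s)\quad\text{if }\sqrt n\|\hat\theta-s\|\le\eta_n.\tag{15}$$
Moreover, $\kappa_n(\theta;s,s)\le Ce_n(\theta-s)$.

*Proof:* Use Condition 1 on a compact neighborhood of $K$ in $U$. In the integral for $M(x^n)/P(x^n|\hat\theta)$, the part outside a fixed small ball around $\hat\theta$ is exponentially small, since $\int f=1$. Inside the ball, substitute $\theta=\hat\theta+u/\sqrt n$. The Gaussian bound and the expansion in ii) give, uniformly,
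$$P(x^n|\hat\theta)/M(x^n)=(1+o(1))\rho_n(\hat\theta)\varphi(0).\tag{16}$$

Now put $u=\sqrt n(\theta-s)$, and divide the three functions in (14) and (15) by $n^{k/2}$. For a suitable $a$, each is at most $Ce^{-2a\|u\|^2}$. Their differences tend to zero uniformly on $\|u\|\le T$, by (16), ii), and continuity. For $\|u\|>T$, the differences are at most $Ce^{-aT^2}e^{-a\|u\|^2}$. Since $T$ is arbitrary, the lemma follows. □

*Proof of a):* Let $j=\lfloor\log_2\log n\rfloor$. Consider the half-open dyadic cubes $B$ of side $2^{-j}$ whose closures lie in $U$. Their total prior mass $Z_n$ tends to 1.

In a cube $B$ with center $t_B$, use those points $t_B+A_n(t_B)^{-1}y$ which lie in $B$, where $y$ is an atom of $\mu$. Give them weights proportional to $\mu_y$, with sum $f(B)/Z_n$. If there is no such point, put this mass at $t_B$. Finitely many $w_n$ may be chosen arbitrarily.

For cubes meeting a fixed compact $K\subset U$, all widths of the parallelepiped $A_n(t_B)(B-t_B)$ tend to infinity uniformly. Its $\mu$-mass is therefore asymptotic to its volume. So the point indexed by $y$ has weight
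$$(1+o(1))\,\mu_y/\rho_n(t_B).\tag{17}$$

Suppose that $\hat\theta\in K$ is at distance at least $4^{-j}\ge(\log n)^{-2}$ from the hyperplanes of the dyadic grid. Let $B$ be its cube and put $z_n=A_n(t_B)(\hat\theta-t_B)$. Apply Lemma 4 with $s=\hat\theta$ and $t=t_B$. By (17), the point $\theta\in B$ indexed by $y$ satisfies
$$\Big|\frac{w_n(\theta)P(x^n|\theta)}{M(x^n)}-\mu_y\varphi(y-z_n)\Big|\le o(1)\,\mu_ye^{-a'\|y-z_n\|^2}$$
for some $a'>0$. These errors sum to $o(1)$, by periodicity.

The support points outside $B$ contribute at most $Cn^{k/2}e^{-an/(\log n)^4}=o(1)$ to $Q_\infty/M$. The atoms of $\mu$ not used in $B$ are at a distance from $z_n$ which tends to infinity, so they contribute $o(1)$ to $G_\infty(\mu;z_n)$. The sum of the $N$ largest terms of a nonnegative sequence is 1-Lipschitz in the $\ell^1$ norm. Hence
$$Q_N(x^n)/M(x^n)=G_N(\mu;z_n)+o(1),\tag{18}$$
uniformly in $N$ and in all such $x^n$.

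The points of $\Theta$ within $2\cdot4^{-j}$ of the level-$j$ hyperplanes have Lebesgue measure $O(2^{-j})$. By the Borel–Cantelli lemma, almost every true parameter avoids these sets for all large $j$. Condition 1 iii) then shows that (18) applies for all large $n$, a.s.

*Proof of b):* Multiply the above weights by $1-2^{-j/2}$. Spread the remaining mass uniformly over the points of $n^{-1/2}\mathbb Z^k\cap\Theta$ within $2\cdot4^{-j}$ of the hyperplanes. There are $O(2^{-j}n^{k/2})$ such points, so each receives at least $C^{-1}2^{j/2}n^{-k/2}$.

If $\hat\theta\in K$ is within $4^{-j}$ of a hyperplane, one of these points lies within $\sqrt{k/n}$ of it. By (16) and Condition 1 ii), $Q_1/M\ge C^{-1}2^{j/2}\to\infty$. For all other $\hat\theta\in K$, the assertion follows from (18), since $Q_N$ is monotone in the weights. □

## Appendix B
## The Proof of Lemma 2

For $t\in U$, rescale the quantizer around $t$:
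$$\mu_{n,t}=\rho_n(t)\sum_\theta w_n(\theta)\,\delta_{A_n(t)(\theta-t)},\qquad F_n(t)=G_\infty(\mu_{n,t};0)=\sum_\theta w_n(\theta)\kappa_n(\theta;t,t).$$
We show that some $\mu_{n,t}$ has the required properties.

The errors in Lemma 4, summed with weights $w_n$, are controlled by $H_n(s)=\sum_\theta w_n(\theta)e_n(\theta-s)$. Whatever the quantizer,
$$\int H_n(s)\,ds=(\pi/a)^{k/2}.\tag{19}$$

*Step 1 (Replacing the estimate by a point drawn from the prior).* Fix $\eta>0$ and partition $\mathbb R^k$ into cubes $B$ of side $\eta/\sqrt n$. Let $\mathcal N_{n,\theta}$ be the normal law with mean $\theta$ and covariance $(nI(\theta))^{-1}$. For each $\theta\in U$,
$$\sum_B|P(\hat\theta\in B\,|\,\theta)-\mathcal N_{n,\theta}(B)|\to0.\tag{20}$$
Indeed, convergence in law to a nondegenerate normal distribution is uniform over boxes. By tightness, a bounded number of cubes carry all but an arbitrarily small part of both laws.

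By Fatou's lemma, the density of $\int\mathcal N_{n,\theta}f(\theta)d\theta$ has lower limit at least $f(t)$ at each $t\in U$. It therefore converges to $f$ in $L^1$, by Scheffé's argument. Averaging (20) over $\theta$ gives
$$\sum_B|M(\hat\theta\in B)-f(B)|\to0.$$
This remains true if $\eta=\eta_n$ tends to zero slowly enough. A maximal coupling of the cubes now gives $X^n\sim M$ and $\tau_n\sim f$ with $\sqrt n\|\hat\theta-\tau_n\|\le\sqrt k\,\eta_n$, with probability tending to 1.

For any compact $K\subset U$, the variable $H_n(\tau_n)1\{\tau_n\in K\}$ has bounded mean, by (19). Since $f(K)$ can be arbitrarily close to 1, (15) gives
$$Q_N(X^n)/M(X^n)-G_N(\mu_{n,\tau_n};0)\to0\quad\text{in probability},$$
and likewise with $\infty$ in place of $N$. The strict inequalities $D_\infty(w)<\epsilon$ and $D_N(w)<d$ thus imply
$$f\{t:F_n(t)<1-\epsilon\}\to0,\qquad f\{t:G_N(\mu_{n,t};0)<e^{-d}\}\to0.\tag{21}$$

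*Step 2 (Using the total weight).* Choose a compact $K\subset U$ with $f(K)\ge1-\epsilon$, and a compact $K'\subset U$ containing $K$ in its interior. Uniformly in $\theta\in\Theta$,
$$\int_{K'}f(t)\kappa_n(\theta;t,t)\,dt=\int_{K'}\det A_n(t)\,\varphi(A_n(t)(\theta-t))\,dt\le1+o(1).$$
To see this, note that $I$ is constant up to $o(1)$ on $K'\cap\{\|t-\theta\|\le T/\sqrt n\}$, and that the rest of the integral is uniformly small for large $T$.

Since the weights sum to 1, we get $\int_{K'}fF_n\le1+o(1)$. Together with (21), this gives
$$\int_{K'}f|F_n-1|=\int_{K'}f(F_n-1)+2\int_{K'}f(1-F_n)^+\le3\epsilon+o(1).\tag{22}$$

*Step 3 (Shifting the center).* Fix $T\ge1$. For $t\in K$ and $\|y\|\le T$, put $s=t+A_n(t)^{-1}y$. By (14), applied on $K'$,
$$(\mu_{n,t}*\varphi)(y)=\sum_\theta w_n(\theta)\kappa_n(\theta;t,s)=F_n(s)+o(1)H_n(s).$$
The function $I^{-1/2}$ is continuously differentiable, and hence Lipschitz on $K'$. So for large $n$ the map $t\mapsto s$ sends $K$ injectively into $K'$. Its Jacobian and the ratio $f(t)/f(s)$ tend to 1 uniformly. By (19) and (22),
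$$\int_Kf(t)\,|(\mu_{n,t}*\varphi)(y)-1|\,dt\le3\epsilon+o(1),\tag{23}$$
uniformly in $\|y\|\le T$.

For the remaining $y$, put $\omega_T=\varphi*(\omega\,1\{\|y\|>T\})$. Then $\omega_T(u)\le C(1+\max\{\|u\|,T\})^{-k-1}$. The eigenvalues of $I$ are bounded above and away from zero on $K$, so
$$
\int_Kf(t)\int_{\|y\|>T}(\mu_{n,t}*\varphi)\,\omega\,dy\,dt=\sum_\theta w_n(\theta)\int_K\det A_n(t)\,\omega_T(A_n(t)(\theta-t))\,dt\le\frac CT .
$$
Also $\int_{\|y\|>T}\omega\le C/T$. Integrate (23) against $\omega$, let $n\to\infty$, and then let $T\to\infty$. We obtain
$$\limsup_{n\to\infty}\int_Kf(t)\int|\mu_{n,t}*\varphi-1|\,\omega\,dy\,dt\le3\epsilon.\tag{24}$$

*Step 4 (Choosing the center).* By Markov's inequality and (24), the points $t\in K$ at which $\mu_{n,t}$ violates (2) have prior mass at most $1/4+o(1)$. By (22), the same is true for the first inequality in (3). By (21), the second inequality in (3) fails on a set of mass $o(1)$. Since $f(K)>1/2$, for large $n$ some $t\in K$ satisfies all three inequalities. □
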